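# Minimax Lower Bounds in High Order Tensor Models via Localized Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tensor model of high angular resolution diffusion imaging, neural fibers are integral curves of the pseudo-eigenvectors of a $C^2$ tensor field on $\mathbb R^d$, $d\ge2$. The field is observed with noise at $n$ uniformly distributed locations. Banerjee (2020) gave minimax lower bounds of order $n^{-2/(d+3)}$ for these curves, using Hájek's lemma for the pointwise error and Fano's lemma for the integrated error. We derive both bounds, and the companion bound for the distance from a fiber to a region, from one elementary construction. The field is rotated about the starting point of the fibers, but only inside a thin tube around them. The new fibers are exactly the rotated old ones, so no differential equation has to be analyzed. As in the earlier work, the model must be nonempty and the noise covariance continuous and positive definite. We also require small shifts of the noise density to be Lipschitz in Hellinger distance, which follows from either of the earlier noise conditions.

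## 1 Introduction

Diffusion MRI measures how water moves in the brain, and axonal fibers are traced by following the preferred directions of this motion. High angular resolution diffusion imaging (HARDI) can detect several such directions at one location. It does so by describing diffusion with a tensor of high order; see Özarslan and Mareci (2003). This paper concerns the limit that measurement noise places on the accuracy of the traced fibers.

### 1.1 Review of integral curve estimation

Koltchinskii, Sakhanenko and Cai (2007) treated a fiber as an integral curve of a vector field observed with additive noise. They obtained the convergence rate $n^{-2/(d+3)}$. Carmichael and Sakhanenko (2015) obtained the same rate in the HARDI model. Recent work on inference for such curves includes Chang, Hu and Mostajeran (2026) and Oh and Sakhanenko (2026).

### 1.2 Review of minimax lower bounds

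For the vector model, Sakhanenko (2009, 2011) proved local and global lower bounds. The bounds for the tensor model are Theorems 2–5 of Banerjee (2020), cited below as [B]. Journal versions are Banerjee, Sakhanenko and Zhu (2019, 2023, 2024); our comparisons refer to the text of [B].

The local proof in [B] checks the algebraic conditions on the perturbed tensors by determinant computations. It then establishes local asymptotic normality and linearizes the curves through Grönwall's inequality and a Green's function. The global proof uses a second construction, with flow box coordinates, a packing of the binary cube and a multi-index form of Fano's lemma.

We replace these steps by one observation: *the model is equivariant under rotations.* A rotated tensor satisfies the same algebraic conditions as the original, and a rotated field has the rotated fibers. Both facts survive if the rotation is switched off outside a tube containing the old and the new fibers. A rotation by an angle of order $h^2$ in a tube of radius $h$ keeps second derivatives bounded. It changes the law of one observation by $O(h^{d+3})$ in squared Hellinger distance. Taking $h$ of order $n^{-1/(d+3)}$ gives the rate.

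Several ingredients are borrowed. Perturbing by $h^2$ in a tube of radius $h$ is the scaling of Sakhanenko (2009, 2011) and [B]. The testing argument is that of Le Cam (1973); see also Tsybakov (2009, Chapter 2), and Schötz and Siebel (2024) for lower bounds in other models involving differential equations. Moving a geometric object by a map cut off with a bump function is familiar from manifold estimation, as in Aamari and Levrard (2019). Our contribution is to use a rotation that acts on the location and on the tensor together.

Section 2 states the theorems and describes the construction. Section 3 comments on their scope, and Section 4 contains the proofs.

### 1.3 Model

Fix $d\ge2$, an even order $M>2$ and a rank $1\le R\le (M+2)/2$. Let $G\subset\mathbb R^d$ be a bounded open set of Lebesgue measure 1. We observe
$$
Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\,\xi_i\in\mathbb R^N,\qquad i=1,\dots,n,
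$$
together with the locations $X_i\in G$. Here $D$ is a field of super-symmetric tensors of order $M$, $\underline D$ is its vector of components, and $B$ is a fixed matrix.

The pseudo-eigenpairs of a tensor $T$ are defined recursively. Put $T^{(1)}=T$. Let $(\lambda^{(r)},v^{(r)})$ minimize $\|T^{(r)}-\lambda v^{\otimes M}\|_F$ over real $\lambda$ and unit vectors $v$, and put $T^{(r+1)}=T^{(r)}-\lambda^{(r)}(v^{(r)})^{\otimes M}$. Define the matrix
$$
\mathcal T(v,T)_{lm}=(M-1)\sum_{i_3,\dots,i_M}T_{lmi_3\dots i_M}v_{i_3}\cdots v_{i_M}.
$$
We call $T$ *admissible* if the following hold:

- $T$ is a sum of $R$, and no fewer, tensors of the form $v^{\otimes M}$;
- $v^{(1)},\dots,v^{(R)}$ are determined up to sign;
- $\mathcal T(v^{(r)},T^{(r)})-\lambda^{(r)}I$ is invertible for $r=1,\dots,R$.

Fix $a\in G$ and $\tau>0$. Write $v^{(r)}(x)$ for the pseudo-eigenvectors of $D(x)$. The fibers are the solutions of
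$$
\dot x^{(r)}(t)=v^{(r)}\big(x^{(r)}(t)\big),\qquad x^{(r)}(0)=a,\qquad 0\le t\le\tau,\quad r=1,\dots,R. \tag{1.1}
$$
The signs of the vectors $v^{(r)}(a)$ are specified along with $D$ and are continued along the curves. Admissibility makes $v^{(r)}$ locally $C^2$ by the implicit function theorem, so (1.1) determines the fibers.

### 1.4 Notations

Throughout, $\alpha=2/(d+3)$. The Euclidean norm is $|\cdot|$, and $\mathbb B(x,\varepsilon)$ is a closed ball. For $y:[0,\tau]\to\mathbb R^d$ we put $\|y\|_{p,\tau}=(\int_0^\tau\sum_i|y_i(t)|^pdt)^{1/p}$, with the supremum norm for $p=\infty$. For densities we put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. An orthogonal matrix $Q$ acts on tensors by
$$
(Q\cdot T)_{i_1\dots i_M}=\sum_{j_1,\dots,j_M} Q_{i_1j_1}\cdots Q_{i_Mj_M}T_{j_1\dots j_M}.
$$

## 2 Assumptions and main results

### 2.1 Assumptions

As in [B], $\mathcal D^2=\mathcal D^2(a,G,\tau)$ is the class of fields satisfying the following conditions.

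**(A1)** $D$ is $C^2$ on $\mathbb R^d$, its support lies in $G$, and $D(x)$ is admissible wherever it is nonzero.

**(A2)** $D(a)\ne0$.

**(A3)** The fibers (1.1) exist in $\{D\neq0\}$ and are one-to-one on $(0,\tau)$.

The next three conditions are assumed from now on.

**(A4)** The $X_i$ are i.i.d. uniform on $G$. The $\xi_i$ are i.i.d. with density $f$ and independent of the $X_i$. The matrix $\Sigma(x)$ is continuous and positive definite on $G$.

**(N)** There is $I_f<\infty$ such that $H^2\big(f(\cdot+u),f\big)\le I_f|u|^2$ for all sufficiently small $u\in\mathbb R^N$.

**(E)** At least one admissible tensor exists.

Lemma 3 shows that (N) follows from either of the noise conditions in [B]. Condition (E) is presupposed in [B], since without it $\mathcal D^2$ is empty; see Section 3.

The class $\mathcal D^2$ places no bound on derivatives, so we prove the bounds over smaller classes. Given $D_0\in\mathcal D^2$ with fibers $x_0^{(r)}$, and given $c,k>0$, let $\mathcal D_{c,k}(D_0)$ consist of those $D\in\mathcal D^2$ with
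$$
\|D-D_0\|_\infty\le cn^{-\alpha},\qquad \|D''-D_0''\|_\infty\le k,\qquad \langle\dot x^{(r)}(0),\dot x_0^{(r)}(0)\rangle>0\ \text{ for all } r.
$$
The last condition ensures that no bound relies on the ambiguity of signs.

We use two classes of losses, which contain the corresponding classes in [B].

- $\mathcal W$ consists of the nondecreasing $w:[0,\infty)\to[0,\infty)$ that vanish at $0$ but not identically.
- $\tilde{\mathcal W}$ consists of the $w:[0,\infty)^R\to[0,\infty)$ that vanish at $0$, are nondecreasing in each variable, and are positive when all the variables are positive.

### 2.2 Main results

The infima below run over all estimators based on the data.

**Theorem 1.** *Let $t_0\in(0,\tau]$ and let $e_1,\dots,e_R$ be unit vectors. There are fields $D_0\in\mathcal D^2$ for which $x_0^{(1)}(t_0)-a$ is not a multiple of $e_1$. For any such field, any $w\in\mathcal W$ and any $k>0$, there is $c>0$ such that*
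$$
\liminf_{n\to\infty}\ \inf_{\hat X_n}\ \sup_{D\in\mathcal D_{c,k}(D_0)}\mathbb E\,w\Big(n^{\alpha}\Big[\sum_{r=1}^R\big\langle\hat X_n^{(r)}(t_0)-x^{(r)}(t_0),e_r\big\rangle^2\Big]^{1/2}\Big)>0 .
$$

Enlarging the supremum to $\mathcal D^2$ gives Theorem 2 of [B], the local minimax bound.

**Theorem 2.** *Let $\varphi:G\to\mathbb R$ be bounded below, continuous near $a$, and differentiable at $a$ with $\nabla\varphi(a)\ne0$. There is $D_0\in\mathcal D^2$ such that, for any $w\in\mathcal W$ and $k>0$, some $c>0$ satisfies*
$$
\liminf_{n\to\infty}\ \inf_{\hat F_n}\ \sup_{D\in\mathcal D_{c,k}(D_0)}\mathbb E\,w\Big(n^{\alpha}\Big[\sum_{r=1}^R\Big(\hat F_n^{(r)}-\inf_{t\in[0,\tau]}\varphi\big(x^{(r)}(t)\big)\Big)^2\Big]^{1/2}\Big)>0 .
$$

This contains Theorem 3 of [B], where $\varphi$ is an increasing function of the distance to a closed set. That functional is used to test whether a fiber reaches a region.

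**Theorem 3.** *For any $D_0\in\mathcal D^2$, any $c,k>0$, any $1\le p\le\infty$ and any $w\in\tilde{\mathcal W}$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat X_n}\ \sup_{D\in\mathcal D_{c,k}(D_0)}\mathbb E\,w\Big(n^{\alpha}\|\hat X_n^{(1)}-x^{(1)}\|_{p,\tau},\dots,n^{\alpha}\|\hat X_n^{(R)}-x^{(R)}\|_{p,\tau}\Big)>0 .
$$

This contains the global bounds, Theorems 4 and 5 of [B]. There the conclusion is stated for some $k$; here it holds for every $k$.

### 2.3 Parametric subclass of tensors

Fix $D_0\in\mathcal D^2$ and a plane with orthonormal basis $u,z$. Put $J=zu^\top-uz^\top$. Then $Q_\theta=e^{\theta J}$ is the rotation of this plane by the angle $\theta$. Define
$$
\rho_\theta(x)=a+Q_\theta(x-a),\qquad F(\theta,x)=Q_\theta\cdot D_0\big(\rho_{-\theta}(x)\big). \tag{2.1}
$$
Thus $F(\theta,\cdot)$ is the whole field $D_0$ turned about $a$.

Let $K\subset G$ be the union of the fibers of $D_0$, and let $K^h$ be its closed $h$-neighborhood. Let $\chi_h$ be the indicator of $K^{2h}$ convolved with $h^{-d}\varrho(\cdot/h)$, where $\varrho$ is a fixed smooth probability density supported in the unit ball. Our subclass is
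$$
D_{\theta,h}(x)=F\big(\theta\chi_h(x),\,x\big). \tag{2.2}
$$
All three theorems follow from the next statement about it.

**Proposition 1.** *There is $\sigma>0$ such that for any $c,k>0$ one can find $\eta>0$ with the following property. Put $\theta_n=\sigma cn^{-\alpha}$. For all large $n$, the class $\mathcal D_{c,k}(D_0)$ contains fields $D_0,D_1,\dots,D_R$ such that:*

1. *the fibers of $D_j$ are $x_j^{(r)}=\rho_{j\theta_n}\circ x_0^{(r)}$, $r=1,\dots,R$;*
2. *if events $E_0,\dots,E_R$ cover the sample space, then $\max_j\mathbb P_j(E_j)\ge\eta$, where $\mathbb P_j$ is the law of the sample under $D_j$.*

## 3 Remarks and Discussion

**Nonemptiness.** Lemma 5 shows that (E) is equivalent to $\mathcal D^2\neq\emptyset$, for every $G$, $a$ and $\tau$. In [B] a suitable base field is assumed rather than constructed.

Condition (E) always holds for $R\le d$. Take $T=\sum_r\lambda_ru_r^{\otimes M}$ with orthonormal $u_r$ and $\lambda_1>\dots>\lambda_R>0$. Its rank is $R$ and its pseudo-eigenpairs are $(\lambda_r,u_r)$. The matrices to be checked are $\lambda_r\{(M-1)u_ru_r^\top-I\}$, which are invertible. For $R>d$ we do not decide when admissible tensors exist. The theorems apply whenever they do.

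**The definition of pseudo-eigenvectors.** This definition enters the proofs only through Lemma 1. The computations in [B] take the pseudo-eigenpairs to be the terms of a given decomposition $\sum_r\lambda_ru_r^{\otimes M}$. Lemma 1 holds under that reading too, and hence so do the theorems.

Under that reading (E) holds for every $R\le(M+2)/2$. Choose pairwise nonparallel unit vectors $u_r$ and make the ratios $\lambda_{r+1}/\lambda_r$ small. After division by $\lambda_r$, the matrices to be checked are close to the invertible matrices $(M-1)u_ru_r^\top-I$. The rank is $R$ because $2R-1\le M+1$ and any $M+1$ pairwise nonparallel $M$-th powers are linearly independent.

**The number of hypotheses.** Two fields suffice for Theorems 1 and 2. We use $R+1$ so that Theorem 3 covers losses such as the minimum of the $R$ errors, for which all the fibers must be missed at once.

**Upper bounds.** This paper treats lower bounds only. It makes no claim about the upper bound in Theorem 6 of [B].

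## 4 Proofs

Constants $C$ may depend on $D_0$, the plane and the model. They do not depend on $\theta$, $h$ or $n$.

### 4.1 Constructed parametric subclass

**Lemma 1.** *If $T$ is admissible, $Q$ is orthogonal and $\kappa>0$, then $\kappa\,Q\cdot T$ is admissible, with pseudo-eigenvectors $Qv^{(1)},\dots,Qv^{(R)}$.*

*Proof.* The map $T\mapsto Q\cdot T$ is a linear isometry for the Frobenius norm, and it sends $v^{\otimes M}$ to $(Qv)^{\otimes M}$. Hence $T\mapsto\kappa\,Q\cdot T$ preserves rank. By induction on $r$, it sends $T^{(r)}$ to the $r$-th residual of the image, whose minimizing pair is $(\kappa\lambda^{(r)},Qv^{(r)})$. Finally,
$$
\mathcal T(Qv,\kappa\,Q\cdot T)=\kappa\,Q\,\mathcal T(v,T)\,Q^\top,
$$
so the invertibility conditions are preserved. ∎

Fix $h_0\in(0,1]$ with $K^{3h_0}\subset G$, and let $0<h\le h_0$. By construction $0\le\chi_h\le1$, with $\chi_h=1$ on $K^h$ and $\chi_h=0$ off $K^{3h}$. The fibers have unit speed, so $R(\tau/h+1)$ balls of radius $4h$ cover $K^{3h}$. This, and differentiation of the convolution, give
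$$
\operatorname{vol}(K^{3h})\le Ch^{d-1},\qquad \|\chi_h'\|_\infty\le Ch^{-1},\qquad\|\chi_h''\|_\infty\le Ch^{-2}. \tag{4.1}
$$

**Lemma 2.** *Let $|\theta|\le\min(1,h/\tau)$. Then $D_{\theta,h}\in\mathcal D^2$, and its fibers are $\rho_\theta\circ x_0^{(r)}$. Moreover, $D_{\theta,h}=D_0$ off $K^{3h}$, and*
$$
\|D_{\theta,h}-D_0\|_\infty\le C_0|\theta|,\qquad \|D_{\theta,h}''-D_0''\|_\infty\le C_0|\theta|h^{-2}+\omega(\theta). \tag{4.2}
$$
*Here $C_0>0$ is a constant, and $\omega(\theta)$ does not depend on $h$ and tends to $0$ with $\theta$.*

*Proof.* The function $F$ is jointly $C^2$, and $F(0,\cdot)=D_0$. So $D_{\theta,h}$ is $C^2$ and equals $D_0$ off the compact set $K^{3h}\subset G$. Each of its values is a rotated value of $D_0$. Lemma 1 therefore gives (A1).

Put $y(t)=\rho_\theta(x_0^{(r)}(t))$. Since
$$
|y(t)-x_0^{(r)}(t)|\le|\theta|\,|x_0^{(r)}(t)-a|\le|\theta|\tau\le h,
$$
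we have $\chi_h(y(t))=1$. Consequently
$$
D_{\theta,h}(y(t))=Q_\theta\cdot D_0\big(x_0^{(r)}(t)\big).
$$
By Lemma 1, the $r$-th pseudo-eigenvector of this tensor is $Q_\theta\dot x_0^{(r)}(t)=\dot y(t)$. Also $y(0)=a$. Thus $y$ is the $r$-th fiber, and (A2) and (A3) are inherited from $D_0$.

The derivatives of $F$ of order at most two are bounded and uniformly continuous on $[-1,1]\times\overline G$. The first bound in (4.2) follows from the mean value theorem. For the second, write $s=\theta\chi_h$. Let subscripts denote partial derivatives, with $0$ standing for the angle. Then
$$
\partial_i\partial_jD_{\theta,h}=F_{ij}+F_{0i}s_j+F_{0j}s_i+F_{00}s_is_j+F_0s_{ij},
$$
where the derivatives of $F$ are evaluated at $(s(x),x)$. As $\theta\to0$, the first term tends to $F_{ij}(0,x)=\partial_i\partial_jD_0(x)$, uniformly in $x$ and $h$. By (4.1), the other terms are at most $C|\theta|h^{-2}$. ∎

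### 4.2 Main Lemmas

The first lemma checks that our noise condition covers those of [B].

**Lemma 3.** *Each of the following implies (N).*

*(a) $\sqrt f$ is twice differentiable and $\int f|\nabla\log f|^4<\infty$. This is part of (A11)–(A12) in [B].*

*(b) The second order partial derivatives of $g(u)=\int f(y)\log\{f(y)/f(y+u)\}\,dy$ are continuous at $0$. This is (A5′) in [B].*

*Proof.* (a) The function $\sqrt f$ is $C^1$, and its gradient vanishes where $f=0$. Hence
$$
I_f:=\int|\nabla\sqrt f|^2=\tfrac14\int f|\nabla\log f|^2<\infty .
$$
Now apply the Cauchy–Schwarz inequality and Fubini's theorem to
$$
\sqrt{f(y+u)}-\sqrt{f(y)}=\int_0^1\big\langle\nabla\sqrt f(y+su),u\big\rangle\,ds .
$$

(b) The inequality $\log t\ge2(1-t^{-1/2})$ gives $g(u)\ge H^2(f(\cdot+u),f)\ge0$. So $g$ has its minimum value $0$ at the origin, and $\nabla g(0)=0$. Its second derivatives are bounded near the origin, so $g(u)\le C|u|^2$ there. ∎

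Next comes Le Cam's testing bound, written for $R+1$ hypotheses.

**Lemma 4.** *Let $p_0,\dots,p_R$ be densities with $H^2(p_j,p_0)\le L/n$, where $L>0$. Put $b=\lceil8R^2L\rceil$. If $n\ge b$, then $\int\min_jp_j^{\otimes n}\ge2^{-b}$.*

*Proof.* The quantity $1-H^2/2=\int\sqrt{pq}$ is multiplicative over products, so $H^2(p^{\otimes m},q^{\otimes m})\le mH^2(p,q)$. Also $\int(p-q)_+=\frac12\int|p-q|\le H(p,q)$ by the Cauchy–Schwarz inequality. Hence, for $m\le2n/b$,
$$
\int\min_jp_j^{\otimes m}\ \ge\ 1-\sum_{j=1}^R\int\big(p_0^{\otimes m}-p_j^{\otimes m}\big)_+\ \ge\ 1-R\sqrt{2L/b}\ \ge\ \tfrac12 .
$$
Split the $n$ coordinates into $b$ blocks of size at most $2n/b$. A minimum of products is at least the product of the minima, and the claim follows. ∎

**Proof of Proposition 1.** Put
$$
\sigma=\frac1{RC_0},\qquad h_n=\Big(\frac{2c}{k}\Big)^{1/2}n^{-\alpha/2},\qquad D_j=D_{j\theta_n,h_n}\quad(j=0,\dots,R).
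$$
Since $h_n\to0$ and $\theta_n/h_n\to0$, Lemma 2 applies for large $n$. It gives assertion 1 and
$$
\|D_j-D_0\|_\infty\le cn^{-\alpha},\qquad\|D_j''-D_0''\|_\infty\le k/2+o(1).
$$
The initial directions turn by at most $R\theta_n\to0$. Thus $D_j\in\mathcal D_{c,k}(D_0)$ for large $n$.

Let $p_j$ be the density of $(X_1,Y_1)$ under $D_j$. Given $X_1=x$, the vector $\Sigma^{-1/2}(x)\{Y_1-B\underline D_0(x)\}$ has density $f(\cdot-\Delta_j(x))$, where
$$
\Delta_j(x)=\Sigma^{-1/2}(x)B\{\underline D_j(x)-\underline D_0(x)\}.
$$
The matrix $\Sigma^{-1/2}$ is bounded on the compact set $K^{3h_0}$. So $|\Delta_j|\le C\theta_n$ on $K^{3h_n}$, and $\Delta_j=0$ elsewhere. By (N) and (4.1), for large $n$,
$$
H^2(p_j,p_0)=\int_GH^2\big(f(\cdot-\Delta_j(x)),f\big)\,dx\le C\theta_n^2h_n^{d-1}=\frac Ln .
$$
Here $L$ does not depend on $n$, because $2\alpha+(d-1)\alpha/2=1$. If $E_0,\dots,E_R$ cover the sample space, Lemma 4 yields
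$$
\sum_j\mathbb P_j(E_j)\ge\int\min_jp_j^{\otimes n}\ge2^{-b}.
$$
Take $\eta=2^{-b}/(R+1)$. ∎

The last lemma only supplies a base field for Theorems 1 and 2. Each fiber runs straight into a small ball of its own and uses up its length by oscillating there.

**Lemma 5.** *Let $u$ be a unit vector and let $\mathbb B(a,3\varepsilon)\subset G$. There is $D_*\in\mathcal D^2$, supported in this ball, whose first fiber satisfies*
$$
\langle x_*^{(1)}(t)-a,u\rangle\ge\tfrac12|x_*^{(1)}(t)-a|>0,\qquad0<t\le\tau. \tag{4.3}
$$

*Proof.* By (E) and Lemma 1, there is an admissible $T$ with pseudo-eigenvectors $u_1=u,u_2,\dots,u_R$. Indices with equal $u_r$ are treated as one. Put $U_r=\mathbb B(a+\varepsilon u_r,2\delta)$. Choose $0<\delta<\varepsilon/2$ so small that, for $q\ne r$, the ball $U_r$ meets neither $U_q$ nor the segment $[a,a+\varepsilon u_q]$.

Take a smooth $\psi$ supported in $[\varepsilon-\delta/2,\varepsilon+\delta/2]$ with $|\psi|\le\delta/2$ and $\int|\psi'|>\tau$. A rapidly oscillating function will do. Choose unit vectors $z_r\perp u_r$. The graph
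$$
\gamma_r(s)=a+su_r+\psi(s)z_r,\qquad0\le s\le\varepsilon+\delta/2,
$$
is one-to-one and has length greater than $\tau$. It consists of a piece of the segment $[a,a+\varepsilon u_r]$ followed by an arc in $\mathbb B(a+\varepsilon u_r,\delta)$.

Let $\kappa_r$ be a smooth function equal to $1$ on this last ball and supported in the interior of $U_r$. For $x\in U_r$, let $Q(x)$ be the rotation from $u_r$ toward $z_r$ by the angle
$$
\kappa_r(x)\arctan\psi'(\langle x-a,u_r\rangle).
$$
Put $Q(x)=I$ elsewhere. Then $Q$ is smooth, and $Q(\gamma_r(s))u_r$ is the unit tangent of $\gamma_r$ at every $s$.

Set $D_*(x)=\zeta(x)\,Q(x)\cdot T$, where $\zeta\ge0$ is smooth, equals $1$ on $\mathbb B(a,2\varepsilon)$, and is supported in $\mathbb B(a,3\varepsilon)$. By Lemma 1, $D_*\in\mathcal D^2$, and its fibers are the $\gamma_r$ parametrized by arc length. Inequality (4.3) follows from $|\psi(s)|\le s$. ∎

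### 4.3 Proofs of Theorems

Theorems 1 and 2 share one step. Let $\Psi$ be a real functional of curves. Suppose that $D_0$ and the plane are chosen so that, for some $\beta>0$,
$$
\big|\Psi(\rho_\theta\circ x_0^{(1)})-\Psi(x_0^{(1)})\big|\ge\beta\theta\qquad\text{for all small }\theta>0. \tag{4.4}
$$
Take the fields of Proposition 1. For any estimator $\hat\Psi$ and large $n$, the two events
$$
E_j=\{|\hat\Psi-\Psi(x_j^{(1)})|\ge\beta\theta_n/2\},\qquad j=0,1,
$$
cover the sample space. Therefore
$$
\sup_{D\in\mathcal D_{c,k}(D_0)}\mathbb E\,w\big(n^\alpha|\hat\Psi-\Psi(x^{(1)})|\big)\ge\eta\,w(\beta\sigma c/2). \tag{4.5}
$$
Neither $\beta$ nor $\sigma$ depends on $c$. So for $w\in\mathcal W$ the right side is positive once $c$ is large enough. Since $w$ is nondecreasing, the losses in Theorems 1 and 2 are at least those obtained by keeping only the term $r=1$. It remains to verify (4.4) in each case.

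#### 4.3.1 Proof of Theorem 1

Lemma 5 with $u\perp e_1$ gives a field of the required kind. Now let $D_0$ be any such field, and put $y=x_0^{(1)}(t_0)-a$. Take $\Psi(x)=\langle x(t_0),e_1\rangle$ and rotate in the plane spanned by $y$ and $e_1$. Then
$$
\Psi(\rho_\theta\circ x_0^{(1)})-\Psi(x_0^{(1)})=\theta\langle Jy,e_1\rangle+O(\theta^2).
$$
The vector $Jy$ is nonzero, lies in this plane, and is orthogonal to $y$. Since $y$ is not a multiple of $e_1$, we have $\langle Jy,e_1\rangle\ne0$. This proves (4.4). ∎

#### 4.3.2 Proof of Theorem 2

Take $\Psi(x)=\inf_t\varphi(x(t))$. Put $\nu=|\nabla\varphi(a)|$ and $u=\nabla\varphi(a)/\nu$. Choose $\varepsilon$ so that $\mathbb B(a,3\varepsilon)\subset G$, $\varphi$ is continuous on this ball, and
$$
|\varphi(x)-\varphi(a)-\nu\langle x-a,u\rangle|\le\tfrac\nu4|x-a|\qquad\text{for }x\in\mathbb B(a,3\varepsilon).
$$
Let $D_*$ be given by Lemma 5, and rotate in any plane containing $u$. The function $\Phi(\theta)=\Psi(\rho_\theta\circ x_*^{(1)})$ is continuous.

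By (4.3), $\varphi>\varphi(a)$ along $x_*^{(1)}$ for $t>0$. A half turn reverses the component along $u$, so $\varphi<\varphi(a)$ along $\rho_\pi\circ x_*^{(1)}$ for $t>0$. Hence $\Phi(\pi)<\Phi(0)=\varphi(a)$.

Put $\beta=\{\Phi(0)-\Phi(\pi)\}/(2\pi)$. Then $\Phi(\theta)+\beta\theta$ attains its maximum over $[0,\pi]$ at some $\theta_*<\pi$, and therefore
$$
\Phi(\theta_*+\theta)\le\Phi(\theta_*)-\beta\theta,\qquad0\le\theta\le\pi-\theta_* .
$$
Let $D_0(x)=Q_{\theta_*}\cdot D_*(\rho_{-\theta_*}(x))$. This field is still supported in $\mathbb B(a,3\varepsilon)$. By Lemma 1 it lies in $\mathcal D^2$ and has the fibers $\rho_{\theta_*}\circ x_*^{(r)}$. The last display is then (4.4) for $D_0$. ∎

#### 4.3.3 Proof of Theorem 3

Choose a unit vector $u$ that is orthogonal to none of the vectors $\dot x_0^{(r)}(0)$, and rotate in a plane containing $u$. Then $J\dot x_0^{(r)}(0)\ne0$ for every $r$, so
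$$
\mu=\min_r\big\|J(x_0^{(r)}-a)\big\|_{p,\tau}>0 .
$$
For the fields of Proposition 1 we have, uniformly in $t$,
$$
x_i^{(r)}-x_j^{(r)}=(i-j)\theta_nJ(x_0^{(r)}-a)+O(\theta_n^2).
$$
Hence, for large $n$, $\|x_i^{(r)}-x_j^{(r)}\|_{p,\tau}\ge\mu\theta_n/2$ for all $r$ and all $i\ne j$.

Given an estimator, define
$$
E_j=\big\{\|\hat X_n^{(r)}-x_j^{(r)}\|_{p,\tau}\ge\mu\theta_n/4\ \text{ for every } r\big\},\qquad j=0,\dots,R.
$$
Each of the $R$ estimated curves is at distance less than $\mu\theta_n/4$ from $x_j^{(r)}$ for at most one $j$. There are $R+1$ values of $j$, so the events $E_j$ cover the sample space. By Proposition 1, for all large $n$ the maximal risk of every estimator is at least
$$
\eta\,w(\mu\sigma c/4,\dots,\mu\sigma c/4)>0 . \qquad ∎
$$
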